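# UNIFORM ASYMPTOTIC OPTIMALITY IN GAUSSIAN CLUSTER ANALYSIS WITH KNOWN PRIOR PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the size of an unclassified sample that guarantees an error probability at most $1+\delta$ times the Bayes error, up to relabelling of equiprobable classes. There are $L$ Gaussian classes in a fixed dimension $N\ge2$, with known priors, a known common covariance matrix, and unknown bounded means that need not be separated. If two sets of classes have the same total probability but different lists of priors, no sample size suffices for small $\delta$. For every other prior vector the minimax sample size is $\delta^{-\gamma}$, up to a power of $\ln(1/\delta)$, with an explicit integer $\gamma$. The exponent is $2L-3$ for distinct priors and $2L$ for equal priors, and in these two cases there is no logarithm. It reaches $4L-6$ when $L\ge3$ and only the two largest priors are equal.

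KEY WORDS: cluster analysis; admissible sample size; minimax lower bound; 'plug-in' decision rule; known prior probabilities

## 1. INTRODUCTION: MATHEMATICAL MODEL

Kharin and Zhuk[1] evaluate a self-training decision rule by the relative bias of its classification error probability (CEP). They call a sample size $\delta$-admissible if this bias is at most $\delta$, and they treat known priors (case A) and unknown priors (case B) separately. At a fixed regular parameter value their expansions give an admissible size of order $1/\delta$ in both cases. The coefficient depends on the unknown class parameters, however. This paper determines what can be guaranteed in case A for all parameter values at once.

Minimax theory for Gaussian clustering has mostly concerned two classes or separated classes; see Azizyan *et al.*,[2] Li *et al.*[3] and Ndaoud.[4] Without separation, more is known about parameter estimation. For unknown weights the minimax rate is $n^{-1/(4L-2)}$ (Heinrich and Kahn,[5] Wu and Yang,[6] Doss *et al.*[7]). For equal weights it is $n^{-1/(2L)}$ (Hundrieser *et al.*[8]). Manole and Ho[9] and Weinberger and Bresler[10] show that equal and unequal known weights lead to different rates for two components.

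When the classes are identifiable, these rates bound the excess CEP from above. They give no lower bound, because parameters that are hard to distinguish may admit the same good decision rule. To our knowledge the uniform classification exponent has not been published for $L\ge3$. We find it for every prior vector when $N\ge2$. Whenever it is finite, it is smaller than $4L-2$.

The model is as follows. Let $S=\{1,\dots,L\}$, $L\ge2$, and let the priors $\pi_i>0$ be known. After a linear transformation the known covariance matrix is the identity. Put

$$p_i(x;\theta)=\pi_i\varphi(x-\theta_i),\qquad \theta_i\in\Theta=\{x\in\mathbb R^N:|x|\le R\},\quad i\in S \tag{1}$$

where $\varphi$ is the standard Gaussian density and $R>0$. The sample $X=(x_1,\dots,x_n)$ consists of independent observations with density $\sum_ip_i(\cdot;\theta)$. A decision rule (DR) $d(x,X)\in S$ classifies a new observation $x$.

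Positive constants $c,C$ may depend on $N,L,R$ and the priors, and may change from line to line.

## 2. UNIFORM OPTIMALITY MEASURES AND THE MAIN RESULT

The Bayesian DR is $d(x;\theta)=\arg\max_ip_i(x;\theta)$. Its CEP $r_0(\theta)$ is continuous and positive, so $r_0\ge c$ on $\Theta^L$. Substituting an estimate for $\theta$ gives a 'plug-in' DR (PDR).

Classes with equal priors cannot be told apart by name. Call a permutation $\rho$ a *relabelling* if $\pi_{\rho(i)}=\pi_i$ for all $i$. The excess CEP of a function $d:\mathbb R^N\to S$ is

$$\mathcal E(d,\theta)=\min_\rho\int\Big(\max_ip_i(x;\theta)-p_{\rho(d(x))}(x;\theta)\Big)dx \tag{2}$$

where the minimum is over relabellings. The uniform relative bias and the uniform $\delta$-admissible sample size are

$$\kappa(n)=\inf_d\sup_{\theta\in\Theta^L}\frac{E_\theta\,\mathcal E(d(\cdot,X),\theta)}{r_0(\theta)},\qquad n^*(\delta)=\inf\{n:\kappa(n)\le\delta\} \tag{3}$$

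Introduce the following condition on the priors:

**(C)** Any two subsets of $S$ with the same total probability have the same list of priors, counted with multiplicity.

Condition (C) holds for almost every prior vector, and also for equal priors.

For an ordering of a non-empty set $I\subseteq S$, call the $|I|-1$ proper partial sums of its priors the *cuts*. Let $\mu(I)-1$ be the greatest $m\ge0$ for which there are two orderings of $I$ and numbers

$$u_1<u_2<\dots<u_m \tag{4}$$

such that $u_1,u_3,\dots$ are cuts of the first ordering and $u_2,u_4,\dots$ are cuts of the second.

Clearly $|I|\le\mu(I)\le2|I|-1$. Appending classes to both orderings shows that $\mu(I)$ is non-decreasing in $I$. If the priors in $I$ are equal, then $\mu(I)=|I|$. If the smallest prior in $I$ occurs once, then $\mu(I)=2|I|-1$: put that class first in one ordering, and move it to the end to obtain the other.

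Put $\gamma_0=\max_i\mu(S\setminus\{i\})$. For distinct priors define $\gamma=\gamma_0=2L-3$. Otherwise let $v$ be the largest prior that occurs more than once, and put

$$T=\{i:\pi_i=v\},\qquad V=\{i:\pi_i\le v\}$$

Let $V^-$ be $V$ with one element of $T$ removed, and define

$$\gamma=\max\{\gamma_0,\;2|V|,\;2\mu(V^-)\} \tag{5}$$

**Theorem 1**

(a) If (C) fails, then $n^*(\delta)=\infty$ for all sufficiently small $\delta$.

(b) Let (C) hold, and suppose that $N\ge2$ or that the priors are distinct. Then for $0<\delta\le1/4$

$$c\,\delta^{-\gamma}\le n^*(\delta)\le C\,\delta^{-\gamma}\big(\ln(1/\delta)\big)^C \tag{6}$$

If the priors are distinct or all equal, the logarithmic factor can be omitted.

Theorem 1 follows from Theorems 2–4 below. The three terms of (5) come from three configurations of nearly coincident classes:

- on a line, with one further class far away;
- on a circle;
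- on a line, with one tied class just off it.

The main work is to show that no configuration is harder.

## 3. MOMENTS OF THE MIXTURE

This section collects tools based on the classical sign-change technique; see Karlin and Studden[11] and, for mixtures, Reference 6. Reduction to a line is used in Reference 7. Yu and Liu[12] use gaps between subset sums of known masses to assign atoms to classes. We prove the forms that we need.

A *configuration* is a family of points $a=(a_i)_{i\in I}$ in a fixed bounded set. Its moments are $\sum_{i\in I}\pi_ia_i^\alpha$. For two configurations put

$$\nu_I=\sum_{i\in I}\pi_i(\delta_{a_i}-\delta_{b_i}),\qquad M_I=\max_{|\alpha|\le2L-1}\Big|\int x^\alpha d\nu_I\Big|,\qquad D_I=\min_\rho\max_{i\in I}|a_i-b_{\rho(i)}|$$

where $\rho$ runs over relabellings of $I$. If $\|P\|$ denotes the largest absolute coefficient of a polynomial $P$, then

$$\Big|\int P\,d\nu_I\Big|\le C_{\deg P}\,\|P\|\,M_I \tag{7}$$

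Indeed, the powers $\langle u,x\rangle^k$ span the polynomials. Each such power can be reduced modulo the monic polynomial in $\langle u,x\rangle$ whose roots are the $2|I|$ projected atoms. Note also that a linear map of bounded norm increases $M_I$ by at most a constant factor.

**Lemma 1**

(a) There is a unit vector $u$ such that $D_I(a,b)\le CD_I(\langle u,a\rangle,\langle u,b\rangle)$.

(b) Under (C), $D_I\le CM_I^{1/\mu(I)}$.

(c) Let $a,b$ be indexed by $S$. If the sets $Y=\{a_i,b_i:i\in I\}$ and $Z=\{a_i,b_i:i\notin I\}$ are at distance at least $h$, where $0<h\le C$, then $M_I\le Ch^{-2L^2}M_S$.

*Proof.* (a) For small $c$, a uniformly random $u$ satisfies $|\langle u,a_i-b_j\rangle|\ge c|a_i-b_j|$ for all $i,j$ with positive probability.

(b) By (a) we may work on the line. Let $F_a,F_b$ be the distribution functions of the two weighted configurations, and let $F=F_a-F_b$. Where $F\ne0$ we have $|F|\ge c$, since there are finitely many subset sums.

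The configurations have equal mass on the closure of each maximal interval of $\{F\ne0\}$, and at each point outside these closures. By (C) they can be matched within these sets. Hence $\{F\ne0\}$ has length at least $D_I$.

Suppose that $F$ has alternating signs at $y_0<\dots<y_s$. The numbers $\max(F_a(y_j),F_b(y_j))$ are positive and strictly increasing, and the first $s$ of them form a chain (4). Thus $F$ has $s\le\mu(I)-1$ sign changes.

Choose a monic $P$ of degree $s$, with bounded roots, such that $FP$ has constant sign. A part of $\{F\ne0\}$ of length at least $D_I/2$ lies at distance at least $cD_I$ from the roots. Integration by parts now gives

$$cD_I^{s+1}\le\Big|\int FP\,dx\Big|\le CM_I$$

Since $D_I$ is bounded, (b) follows.

(c) The polynomial

$$\chi(x)=1-\prod_{y\in Y}\Big(1-\prod_{z\in Z}\frac{|x-z|^2}{|y-z|^2}\Big)$$

equals 1 on $Y$ and 0 on $Z$, and $\|\chi\|\le Ch^{-2L^2}$. Apply (7) to $x^\alpha\chi$ and $\nu_S$. □

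Let $\omega(z)$ traverse the unit circle uniformly with period 1.

**Lemma 2**

(a) For each non-empty $I$ there are two configurations in $[0,1]$ with no common point and with equal moments of all degrees less than $\mu(I)$.

(b) Number $I$ as $1,\dots,k$ in any order. There are $0<z_1<\dots<z_{2k}=1$ such that the configurations $a_j=\omega(z_{2j-1})$ and $b_j=\omega(z_{2j})$ have equal moments of all degrees less than $k$.

*Proof.* Let $\mathcal P$ be the space of algebraic polynomials of degree less than $m$ or, for $m=2k-1$, of 1-periodic trigonometric polynomials of degree less than $k$. We claim that for any positive $w_0,\dots,w_m$ there are nodes $0=z_0<\dots<z_{m+1}=1$ with

$$\sum_{j=0}^m(-1)^jw_j\int_{z_j}^{z_{j+1}}P\,dz=0,\qquad P\in\mathcal P \tag{8}$$

The case $m=0$ is trivial. Otherwise consider the set of positive vectors $w$ for which such nodes exist.

It is non-empty: take equidistant nodes, with $w_j=\binom mj$ in the algebraic case and $w_j=1$ in the trigonometric case.

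It is open by the implicit function theorem. The derivative of (8) in $z_j$ is $\pm(w_{j-1}+w_j)P(z_j)$, and a non-zero $P\in\mathcal P$ has fewer than $m$ zeros in $(0,1)$.

It is closed in the positive orthant. If nodes merged in a limit, we would obtain a non-zero step function orthogonal to $\mathcal P$ with fewer than $m$ sign changes. This is impossible, since some non-zero $P\in\mathcal P$ changes sign in $(0,1)$ exactly at those points. The claim follows by connectedness.

For (a), take a chain (4) with $m=\mu(I)-1$. Put $u_{-1}=u_0=0$, $u_{m+1}=u_{m+2}=\sum_{i\in I}\pi_i$ and $w_j=u_{j+1}-u_j$. With $P=f'$, relation (8) becomes

$$\sum_{j=0}^{m+1}(-1)^j(u_{j+1}-u_{j-1})f(z_j)=0,\qquad\deg f\le m$$

To obtain $a$, place at each even-numbered $z_j$ the classes of the first ordering that lie between $u_{j-1}$ and $u_{j+1}$. To obtain $b$, use the odd-numbered nodes and the second ordering.

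For (b), take $0<\tau<\min\pi_j$, $w_{2j}=\tau$ and $w_{2j-1}=\pi_j-\tau$. With $P=f'$, relation (8) gives $\sum_j\pi_j(f(z_{2j})-f(z_{2j-1}))=0$ for every trigonometric polynomial $f$ of degree less than $k$. These include the restrictions to the circle of all monomials of degree less than $k$. □

## 4. LOWER BOUNDS FOR ARBITRARY DECISION RULES

We use Le Cam's two-point method in a form that does not depend on class names. Say that $\theta,\theta'$ *conflict* on a set $U$, with shift $h$ and margin $\beta$, if for every $y\in U$:

(i) under $\theta$, one and the same $p_i$ exceeds all the others by at least $\beta$ at both $y$ and $y+h$;

(ii) under $\theta'$, every $p_j$ is at least $\beta$ below the maximum at one of these two points.

**Lemma 3**

Let $a,b$ be fixed configurations indexed by $I$, with equal moments of all degrees less than $k$. Let $t=c_0n^{-1/(2k)}$ with $c_0$ small. Suppose that $\theta,\theta'\in\Theta^L$ agree outside $I$, equal $ta$ and $tb$ on $I$, and conflict on $U$ with margin $\beta$. Then $\kappa(n)\ge\beta\,\mathrm{vol}(U)/8$.

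*Proof.* Fix a function $d$ and $y\in U$. If $d(y)\ne d(y+h)$, the integrand of (2) under $\theta$ is at least $\beta$ at one of the two points, for every permutation. If $d(y)=d(y+h)$, the same holds under $\theta'$. Integration over $U$ gives

$$\mathcal E(d,\theta)+\mathcal E(d,\theta')\ge\beta\,\mathrm{vol}(U)/2 \tag{9}$$

By Taylor's formula the two mixture densities differ by at most $Ct^ke^{C|x|}\varphi(x)$. Each is at least $ce^{-C|x|}\varphi(x)$, so their $\chi^2$-divergence is at most $Ct^{2k}$. For small $c_0$ the two laws of $X$ therefore have total variation distance at most $1/2$. Integrate (9) against the minimum of their densities and use $r_0\le1$. □

**Theorem 2**

(a) If (C) fails, then $\inf_n\kappa(n)>0$.

(b) If $N\ge2$ or the priors are distinct, then $\kappa(n)\ge cn^{-1/\gamma}$. This remains true if the minimum in (2) is taken over all permutations.

*Proof.* (a) Take two sets violating (C), and repeatedly delete one class from each with the same prior. We obtain non-empty disjoint sets $I,J$ with equal total probability and different largest priors.

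Let $e$ be a unit vector. Under $\theta$ place $I$ at $-Re$ and all other classes at $Re$. Under $\theta'$ do the same with $J$. The mixtures coincide.

Consider a fixed cube far out in the direction $-e$. There every decision whose prior is not $\max_I\pi_i$ loses a fixed amount under $\theta$. Every decision whose prior is not $\max_J\pi_i$ loses a fixed amount under $\theta'$. Relabellings preserve priors, so $\mathcal E(d,\theta)+\mathcal E(d,\theta')\ge c$ for every $d$.

(b) *The term $\gamma_0$.* Fix $i$, and take $a,b$ from Lemma 2(a) for $I=S\setminus\{i\}$. Place all classes on the first coordinate axis, with class $i$ at $-r$ and the others at $ta$ or $tb$. Put $\bar\pi=\max_I\pi_j$, and choose $r\in(0,R]$ so that

$$x^*=r^{-1}\ln(\pi_i/\bar\pi)-r/2\ne0$$

Class $i$ beats a class $j$ located at $s\ge0$ exactly when the first coordinate of $x$ is less than

$$(r+s)^{-1}\ln(\pi_i/\pi_j)+(s-r)/2$$

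For small $t$ the Bayes region of class $i$ is therefore a half-space with threshold

$$x^*-\frac tr\max_{j\in I:\ \pi_j=\bar\pi}(a_jx^*)+O(t^2)$$

and likewise for $b$. Since $a$ and $b$ have no common point, the two thresholds differ by an amount of order $t$.

Let $\theta$ be the parameter with the larger threshold. Let $U$ be the middle third of the strip between the thresholds, with the other coordinates in $[0,1]$. The parameters conflict on $U$ with shift $(-1,0,\dots,0)$ and margin $ct$. Lemma 3 gives $\kappa(n)\ge ct^2\ge cn^{-1/\mu(I)}$.

*A criterion for tied priors.* Let $a,b$ be indexed by $V$ and have equal moments of all degrees less than $k$. Suppose that for some unit vector $\xi$:

- $\max_{j\in T}\langle a_j,\xi\rangle$ is attained by exactly one index;
- $\max_{j\in T}\langle b_j,\xi\rangle$ is attained at two different points $b_l,b_{l'}$.

We show that $\kappa(n)\ge cn^{-1/(2k)}$.

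Place the classes of $V$ at $ta$ or $tb$, and the others at $-R\xi$. Fix a large $\lambda$. For small $t$, in a fixed neighbourhood of $\lambda\xi$ every class outside $T$ is a fixed amount below the maximum, while

$$p_j(x;\theta)=v\varphi(x)\big(1+t\langle a_j,x\rangle+O(t^2)\big),\qquad j\in T$$

and likewise for $\theta'$.

Put $h=\zeta(b_l-b_{l'})$ with $\zeta>0$ small and fixed. At both points $x=\lambda\xi\pm h/2$, the same single index of $T$ maximizes $\langle a_j,x\rangle$. The maximizers of $\langle b_j,x\rangle$ are those maximizers of $\langle b_j,\xi\rangle$ with, respectively, the greatest and the least value of $\langle b_j,h\rangle$. These two sets are disjoint.

By continuity the parameters conflict with margin $ct$ on a fixed small ball around $\lambda\xi-h/2$. Lemma 3 proves the criterion.

*The term $2\mu(V^-)$.* Work in a plane. Place the configurations of Lemma 2(a) for $V^-$ on the first axis, and put the remaining class of $V$ at $(0,1)$ in both. Let $s_a,s_b$ be the largest first coordinates among the classes of $T\cap V^-$. They differ, say $s_a<s_b$. The criterion holds with $\xi$ proportional to $(1,s_b)$ and $k=\mu(V^-)$.

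*The term $2|V|$.* Apply Lemma 2(b) to $V$, numbering the classes of $T$ first. Put $\xi=\omega((z_2+z_4)/2)$. The maximum for $b$ is attained at $b_1$ and $b_2$.

A tie for $a$ occurs only at the midpoint of an arc between cyclically consecutive points $a_j$, $j\in T$. Two successive midpoints have parameters $(z_1+z_3)/2$ and $(z_3+z')/2$, where $z'=z_5$ if $|T|\ge3$ and $z'=z_1+1$ otherwise. The number $(z_2+z_4)/2$ lies strictly between them. Hence the criterion holds with $k=|V|$. □

## 5. OPTIMALITY OF 'PLUG-IN' DECISION RULES BASED ON MOMENT ESTIMATES

The Hermite polynomials satisfy $E_\theta H_\alpha(x_1)=\sum_i\pi_i\theta_i^\alpha$. For $a\in\Theta^L$ put

$$\Xi(a)=\max_{|\alpha|\le2L-1}\Big|\frac1n\sum_{s=1}^nH_\alpha(x_s)-\sum_i\pi_ia_i^\alpha\Big|$$

The $L_p$-norm of $H_\alpha(x_1)$ is at most $Cp^{L-1/2}$. By the Marcinkiewicz–Zygmund inequality, the $L_p$-norm of an average of $n$ independent copies of a centred variable is at most $C\sqrt{p/n}$ times that of the variable, for $p\ge2$. Hence

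$$\big(E_\theta\,\Xi(\theta)^p\big)^{1/p}\le Cp^Ln^{-1/2},\qquad p\ge2 \tag{10}$$

Let $\hat\theta$ be a measurable minimizer of $\Xi$. Then $M_S(\theta,\hat\theta)\le2\Xi(\theta)$.

The excess CEP of a PDR $d(\cdot;b)$ is at most $\sum_{i\ne j}\mathcal E_{ij}$, where

$$\mathcal E_{ij}=\int_{\{d(x;\theta)=i,\ d(x;b)=j\}}\big(p_i(x;\theta)-p_j(x;\theta)\big)dx$$

We may relabel $\theta$ before using this bound. Denote

$$f_{ij}(x;\theta)=\ln\frac{p_i(x;\theta)}{p_j(x;\theta)}=\ln\frac{\pi_i}{\pi_j}+\Big\langle\theta_i-\theta_j,\;x-\frac{\theta_i+\theta_j}2\Big\rangle$$

**Lemma 4**

Let $\ell=|\theta_i-\theta_j|$. Suppose that $|f_{ij}(x;\theta)-\lambda f_{ij}(x;b)|\le t(1+|x|)$ for all $x$, with some $\lambda,t>0$. Then

$$\mathcal E_{ij}\le Ct^2/(\ell+t) \tag{11}$$

If $\pi_i\ne\pi_j$, then also $\mathcal E_{ij}\le C_Kt^2(\ell+t)^K$ for every $K\ge0$.

*Proof.* On the domain of integration $0\le f_{ij}(x;\theta)\le t(1+|x|)$. Consider the part where $k\le1+|x|<k+1$. The integrand is at most $p_if_{ij}\le Ctke^{-k^2/4}$. This part lies in a ball and in a slab, so its volume is at most $Ck^N\min(1,t/\ell)$. Summation over $k$ gives (11).

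If $\pi_i\ne\pi_j$, the part is empty unless $(\ell+t)k\ge c$. We may then multiply the $k$th term by $((\ell+t)k/c)^{K+1}$ before summing. □

For bounded $b$ the hypothesis always holds with $\lambda=1$ and $t=C\max(|\theta_i-b_i|,|\theta_j-b_j|)$. If this $t$ is zero, then $\mathcal E_{ij}=0$.

**Theorem 3**

Let (C) hold, and let the priors be distinct or all equal. Then the PDR $d(\cdot;\hat\theta)$ has expected excess CEP at most $Cn^{-1/\gamma}$, uniformly on $\Theta^L$.

*Proof.* Write $D=D_S(\theta,\hat\theta)$ and $M=M_S(\theta,\hat\theta)$. By (10) and Jensen's inequality it suffices to prove $\mathcal E\le CM^{2/\gamma}$.

For equal priors, (11) and Lemma 1(b) give $\mathcal E\le CD\le CM^{1/L}$, and $\gamma=2L$.

For distinct priors put $\Delta=\max_{i,j}|\theta_i-\theta_j|$. Lemma 4 gives

$$\mathcal E\le CD^2(\Delta+D)^{4L^2}$$

If $D\ge\Delta/(4L)$, this is at most $CD^{2(2L-1)}\le CM^2\le CM^{2/\gamma}$.

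Otherwise split $S$ into two non-empty parts whose true means are at distance at least $\Delta/L$. This is possible because the graph joining means closer than $\Delta/L$ is disconnected. After adding the estimated means, the parts remain at distance at least $\Delta/(2L)$. Both parts have $\mu\le\gamma$, so Lemma 1(b,c) gives $D^\gamma\le C\Delta^{-2L^2}M$. Again $\mathcal E\le CM^{2/\gamma}$. □

## 6. OPTIMALITY OF A CORRECTED 'PLUG-IN' DECISION RULE FOR TIED PRIORS

For two nearby tied classes, (11) is only linear in the estimation error, and that error can be much larger than $n^{-1/\gamma}$. We shall show that a large error forces the tied means to be nearly aligned. The rule then pushes their estimates apart along the common direction.

The first lemma is a limiting form of a classical fact of Cayley–Bacharach type. If at most $2k+1$ points of the plane fail to impose independent conditions on polynomials of degree $k$, then $k+2$ of them are collinear.[13] Our points may collide or escape to infinity at different speeds, so we give a separate proof. Taking limits of spaces of vanishing polynomials, degree by degree, is an idea used in border apolarity.[14]

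**Lemma 5**

Let $y_1,y_2,y_3$ be non-collinear points of the plane. Consider at most $2k$ sequences of points, none of which has any $y_l$ as a limit point. Then, along a subsequence, there are polynomials of degree at most $k$ that vanish at these points and converge to a polynomial that is non-zero at some $y_l$.

*Proof.* Add constant sequences to make their number $2k$. Pass to a subsequence along which:

- the $j$th point converges to a point $q_j$ of the projective plane;
- for every index set $Q$ and $d\le k$, the space of polynomials of degree at most $d$ vanishing at the points of $Q$ has constant dimension and converges to a space $\mathcal I_d(Q)$.

Then $\mathcal I_d(Q)\,\mathcal I_{d'}(Q')\subseteq\mathcal I_{d+d'}(Q\cup Q')$, and $\mathcal I_d(Q)$ has codimension at most one in $\mathcal I_d(Q\setminus\{j\})$.

Identify affine functions with linear forms on the projective plane. The space $\mathcal I_1(\{j\})$ consists of all forms vanishing at $q_j$. Choose $\lambda_j$ in it that vanishes at none of the $y_l$. Choose also a non-zero $\lambda_{ij}\in\mathcal I_1(\{i,j\})$ for each pair.

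Put $\mathrm{ev}(f)=(f(y_1),f(y_2),f(y_3))$. We prove by induction on $d$ that $\mathrm{ev}$ is non-zero on $\mathcal I_d(Q)$ whenever $|Q|=2d$. For $d=0$ take $f=1$.

Suppose that $\mathrm{ev}$ vanishes on $\mathcal I_d(Q)$. Then it has rank at most one on each $\mathcal I_d(Q\setminus\{i\})$. By induction, for each unordered pair there is $f_{ij}\in\mathcal I_{d-1}(Q\setminus\{i,j\})$ with $\mathrm{ev}(f_{ij})\ne0$.

Since $f_{ij}\lambda_j\in\mathcal I_d(Q\setminus\{i\})$, the support of the vector $\mathrm{ev}(f_{ij})$ does not depend on $j$. By symmetry it is the same for all pairs. Hence there is $y\in\{y_1,y_2,y_3\}$ at which no $f_{ij}$ vanishes.

Since $f_{ij}\lambda_{ij}\in\mathcal I_d(Q)$, every $\lambda_{ij}$ vanishes at $y$. It therefore defines the line through $y$ and $q_i$, and also the line through $y$ and $q_j$. Thus all $\lambda_{ij}$ with $i,j\in Q$ are proportional to one form $\lambda$.

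Splitting $Q$ into pairs gives $\lambda^d\in\mathcal I_d(Q)$. But $\mathrm{ev}(\lambda^d)\ne0$, because the $y_l$ are not collinear. This is a contradiction. □

**Lemma 6**

Let (C) hold. For two planar configurations indexed by $I$, let $D'$ and $D''$ be the distances $D_I$ between their first coordinates and between their second coordinates. Then

$$D_I\le C\big(D'+D''+M_I^{1/|I|}\big) \tag{12}$$

*Proof.* Put $k=|I|$ and $D=D_I$. If (12) fails, there is a sequence of pairs with $D>0$ and $D'+D''+M_I^{1/k}=o(D)$. We pass to subsequences so that all ratios and distances used below converge in $[0,\infty]$, and all minimizing relabellings are constant.

For a relabelling $\rho$, let $w_1(\rho)$ and $w_2(\rho)$ be the largest displacements in the two coordinates. Define successively

$$\mathcal R_1=\{\rho:w_1(\rho)=o(D)\},\qquad\sigma_2=\min_{\mathcal R_1}w_2$$

$$\mathcal R_2=\{\rho:w_2(\rho)=o(\sigma_2)\},\qquad\sigma_1=\min_{\mathcal R_2}w_1$$

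The set $\mathcal R_1$ is non-empty because $D'=o(D)$, and $\sigma_2\ge D/2$ eventually. The set $\mathcal R_2$ is non-empty because $D''=o(D)$. It is disjoint from $\mathcal R_1$, so $D=O(\sigma_1)$.

Divide the two coordinates by $\sigma_1$ and $\sigma_2$. One relabelling now has displacements $(o(1),1)$, another has $(1,o(1))$, and none has both displacements $o(1)$.

Group the $2k$ atoms according to whether their mutual distance tends to zero. If every group had zero signed mass, (C) would give a relabelling with displacements $o(1)$. So some group has non-zero signed mass. Translate one of its atoms to the origin.

The atoms that remain bounded converge, along a subsequence, and define a signed measure $\nu_0\ne0$. Both relabellings above pair bounded atoms with bounded atoms. They show that both marginals of $\nu_0$ vanish. A non-zero signed measure on a line has a non-zero marginal, so $\nu_0$ has three non-collinear atoms $y_1,y_2,y_3$.

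At most $2k-3$ atoms converge to none of these points. Apply Lemma 5 to them with degree $k-1$, and say the limit polynomial is non-zero at $y_1$. Multiply by the equation of the line $y_2y_3$. We obtain polynomials of degree at most $k$, with bounded coefficients, whose integrals against the transformed $\nu_I$ have a non-zero limit.

In the original coordinates their coefficients are $O(D^{-k})$. The same integrals are therefore $O(M_ID^{-k})=o(1)$, a contradiction. □

For a unit vector $e$, let $P_e$ be the orthogonal projection onto $e^\perp$.

**Lemma 7**

Let (C) hold and $T\subseteq I\subseteq V$. For any configurations $a,b$ in $\mathbb R^N$ indexed by $I$ there is a unit vector $e$ such that

$$D_I\,|P_e(a_i-b_j)|\le CM_I^{2/\gamma}\,|a_i-b_j|,\qquad i,j\in T \tag{13}$$

*Proof.* Let $v_1,v_2$ be two non-parallel vectors of the form $a_i-b_j$, $i,j\in T$, and let $\phi$ be the angle between them. It suffices to show $D_I\sin\phi\le CM_I^{2/\gamma}$, since $e$ can then be taken along any non-zero vector of this form.

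Take $u$ from Lemma 1(a). We can write $\tfrac12u\sin\phi=u_1+u_2$ with $u_l\perp v_l$ and $|u_l|\le1$. To do so, expand the component in the plane of $v_1,v_2$ in their unit normals, and add the remaining component to $u_1$.

If $v_l=a_i-b_j$, the map $x\mapsto\langle u_l,x\rangle$ sends $a_i$ and $b_j$ to the same point. These atoms have equal priors, so they cancel. The remaining atoms carry the priors of $I\setminus\{i\}$, and $\mu(I\setminus\{i\})\le\mu(V^-)\le\gamma/2$. By Lemma 1(b), the projected configurations are at distance at most $CM_I^{2/\gamma}$.

Now apply Lemma 6 to the images under $x\mapsto(\langle u_1,x\rangle,\langle u_2,x\rangle)$. Since $|I|\le|V|\le\gamma/2$, these images are also at distance at most $CM_I^{2/\gamma}$. Adding the two coordinates and using the choice of $u$ completes the proof. □

**Theorem 4**

If (C) holds and some priors are equal, then $\kappa(n)\le C(\ln n)^Cn^{-1/\gamma}$ for $n\ge3$.

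*Proof.* We may assume that $n$ is large. Put $\varepsilon=n^{-1/\gamma}$, and write $A\lesssim B$ for $A\le C(\ln n)^CB$.

Fix a finite $1/n$-net of $\Theta^L$. Let $\mathcal C$ be the set of its points $a$ with $\Xi(a)\le C(\ln n)^Ln^{-1/2}$. By (10) with $p=\ln n$, the net point nearest to $\theta$ belongs to $\mathcal C$ with probability at least $1-1/n$. Any two members of $\mathcal C$ have $M_S\lesssim n^{-1/2}$.

The function $\mathcal E(d,\cdot)$ is Lipschitz, uniformly in $d$. It therefore suffices to construct, for each possible non-empty $\mathcal C$, a configuration $b$ with

$$\mathcal E(d(\cdot;b),a)\lesssim\varepsilon\qquad\text{for all }a\in\mathcal C \tag{14}$$

There are finitely many possible sets $\mathcal C$, so the resulting rule is measurable. Members of $\mathcal C$ may be relabelled freely. Below, $\mathcal E_{ij}$ refers to the true parameter $a$, and $a_{ij}=a_i-a_j$.

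*Step 1: reduction to the classes of $T$.* Choose $a^*\in\mathcal C$ for which $\Delta=\max_{i,j\in T}|a^*_{ij}|$ is largest. Divide $S$ into *groups*, the connected components of the graph joining $i,j$ when $|a^*_{ij}|\le1/\ln n$.

By Lemma 1(b), each $a\in\mathcal C$ can be relabelled so that $\max_i|a_i-a_i^*|\lesssim n^{-1/(4L-2)}$. Lemma 1(c) then applies to each group $I$. After further relabelling within groups,

$$M_I(a,a^*)\lesssim n^{-1/2},\qquad\max_{i\in I}|a_i-a_i^*|\lesssim n^{-1/(2\mu(I))} \tag{15}$$

Call a class a *leader* if its prior is the largest in its group. Consider any configuration within $1/\ln n$ of $a^*$. For a leader $i$ and a non-leader $j$ of the same group, $f_{ij}\ge c-C(1+|x|)/\ln n$. Its rule therefore selects a non-leader only if $|x|\ge c\ln n$, an event of probability $O(1/n)$. So we need only bound $\mathcal E_{ij}$ for pairs of leaders. If there is just one leader, take $b=a^*$.

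Otherwise every group has $\mu(I)\le\gamma$. For $I\ne S$ this follows from $\gamma\ge\gamma_0$. If $I=S$, the largest prior is repeated, so $V=S$ and $\mu(S)<2L\le\gamma$. Thus (15) gives $|a_i-a_i^*|\lesssim\sqrt\varepsilon$ for all $i$.

Call the case *exceptional* if some group satisfies $T\subseteq I\subseteq V$. We take $b_i=a_i^*$, except for $i\in T$ in the exceptional case. In all cases we shall have $|a_i-b_i|\lesssim\sqrt\varepsilon$.

For leaders in different groups, $|a_{ij}|\ge1/(2\ln n)$, and (11) gives $\mathcal E_{ij}\lesssim\varepsilon$.

If two leaders share a group $I$, their prior is repeated, so $I\subseteq V$. If $I$ does not contain $T$, then $\mu(I)\le\mu(V^-)\le\gamma/2$, and (15) and (11) again give $\mathcal E_{ij}\lesssim\varepsilon$. It remains to treat $i,j\in T$ in the exceptional case.

*Step 2: one direction serves all members of $\mathcal C$.* From now on all indices lie in $T$. Put

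$$W=\max_{a\in\mathcal C}D_T(a,a^*)\lesssim\sqrt\varepsilon$$

Consider $a\in\mathcal C$ with $D=D_T(a,a^*)>0$, labelled so that $|a_i-a_i^*|\le D$. Since $D_T\le D_I$, Lemma 7 and (15) give a unit vector $e'$ with

$$|P_{e'}(a_i-a_j^*)|\le\eta\,|a_i-a_j^*|/D$$

where $\eta\lesssim\varepsilon$ does not depend on $a$. By the triangle inequality,

$$|P_{e'}(a_i-a_i^*)|\le\eta,\qquad|P_{e'}z|\le\eta(2+|z|/D)\quad\text{for }z=a_{ij}\text{ or }a^*_{ij} \tag{16}$$

If $\Delta=0$, the remaining $\mathcal E_{ij}$ vanish. If $W\le16\eta$, they are $\lesssim\varepsilon$ by (11). In both cases $b=a^*$ suffices, so assume $\Delta>0$ and $W>16\eta$.

Let $e$ be the direction of a longest vector $a^*_{ij}$. By (16),

$$\|P_e-P_{e'}\|=|P_{e'}e|\le\eta(2/\Delta+1/D) \tag{17}$$

By the choice of $a^*$, every vector $z$ in (16) has $|z|\le\Delta$. Therefore

$$|P_ez|\le2\eta(2+|z|/D) \tag{18}$$

Taking an $a$ with $D=W$ gives $|P_ea^*_{ij}|\le2\eta(2+|a^*_{ij}|/W)$. We deduce that

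$$|P_ea_{ij}|\le\eta\,(16+2|a_{ij}|/W)\qquad\text{for every }a\in\mathcal C \tag{19}$$

If $D=0$, this follows from the bound for $a^*$. If $D\ge\Delta$, then (18) gives $|P_ea_{ij}|\le6\eta$. If $0<D<\Delta$, then (16) and (17) give $|P_e(a_i-a_i^*)|\le4\eta$. In that case (19) follows from the bound for $a^*$ and $|a^*_{ij}|\le|a_{ij}|+2W$.

*Step 3: the correction.* Number $T$ as $1,\dots,|T|$. Relabel every $a\in\mathcal C$, including $a^*$, so that $\langle a_i,e\rangle$ is non-decreasing in $i$. This does not affect (19). Monotone matching is optimal on a line, so $|\langle a_i-a_i^*,e\rangle|\le W$.

Each $a_i$ is within $W$ of some $a_k^*$, and then $|\langle a^*_{ki},e\rangle|\le2W$. By (19) and $W>16\eta$ we have $|a^*_{ki}|\le3W+|a^*_{ki}|/8$. Hence $|a_i-a_i^*|\le5W$. Define

$$b_i=a_i^*+iWe,\qquad i\in T \tag{20}$$

Then $|a_i-b_i|\le CW\lesssim\sqrt\varepsilon$, as promised.

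Fix $i>j$ with $\ell=|a_{ij}|>0$; pairs with $\ell=0$ contribute nothing. Put $w=\min(\ell,W)$, and let $\psi$ be the distance between the unit vectors along $a_{ij}$ and $b_{ij}$.

Both vectors have non-negative inner product with $e$. Moreover $P_eb_{ij}=P_ea^*_{ij}$ and $|b_{ij}|\ge\max(W,|a^*_{ij}|)$. By (19), both unit vectors are within $C\eta/w$ of $e$, so $\psi\le C\eta/w$.

On the other hand, $|a_{ij}-b_{ij}|\le CW$ and $\psi\le2$ give $\psi\le Cw/\ell$. Multiplying the two bounds, we obtain $\ell\psi^2\le C\eta$.

Apply Lemma 4 with $\lambda=\ell/|b_{ij}|$ and $t=C\ell(\psi+W)$. It gives

$$\mathcal E_{ij}+\mathcal E_{ji}\le C\ell(\psi^2+W^2)\le C(\eta+W^2)\lesssim\varepsilon$$

This proves (14). □

## 7. ILLUSTRATION OF THE RESULTS

Table 1 evaluates (5) for several prior vectors. Each of its three terms can be the strict maximum.

Table 1. Exponent of the uniform $\delta$-admissible sample size, $N\ge2$

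| Ratio of priors | $\gamma_0$ | $2\lvert V\rvert$ | $2\mu(V^-)$ | $\gamma$ |
|---|---|---|---|---|
| 2 : 1 | 1 | – | – | 1 |
| 1 : 1 | 1 | 4 | 2 | 4 |
| 4 : 2 : 1 | 3 | – | – | 3 |
| 3 : 1 : 1 | 3 | 4 | 2 | 4 |
| 1 : 1 : 1 | 2 | 6 | 4 | 6 |
| 6 : 3 : 1 : 1 | 5 | 4 | 2 | 5 |
| 1 : 1 : 1 : 1 | 3 | 8 | 6 | 8 |
| 4 : 4 : 2 : 1 | 5 | 8 | 10 | 10 |

For the ratios 3 : 2 : 1 and 2 : 1 : 1 condition (C) fails, and no sample size is admissible for small $\delta$.

For $N\ge2$, the order $1/\delta$ of Reference 1 thus holds uniformly in exactly one case: two classes with unequal priors. For the two equiprobable classes used as the illustration there, the uniform order is $\delta^{-4}$.

Reference 1 requires distinct, lexicographically ordered means. Requiring distinct means does not change (3), by continuity. For $N\ge3$ the lower bounds also hold under the ordering convention. Our examples lie in a plane, so the first coordinate can be reserved for an arbitrarily small perturbation that orders the means.

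In case B with $L\ge3$, no sample size is uniformly admissible for small $\delta$, even if all permutations are allowed in (2). Place class 1 at $-Re$ and all others at $Re$. Take two prior vectors with the same $\pi_1$ and different values of $\max_{i\ge2}\pi_i$. The mixtures coincide, but the Bayes regions of class 1 are different half-spaces, so (9) holds with a fixed positive right-hand side. Knowledge of the priors changes only a coefficient in the pointwise expansions, yet for three or more classes it can decide whether a uniform guarantee exists.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 4 is needed. We also have not determined the exponent for tied priors when $N=1$, where (5) can be too large: for two equiprobable classes on the line, thresholding at the sample mean gives $\kappa(n)=O(1/n)$ by (11).
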